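# Extremal H-Spectral Radius and Row Sums of Nonnegative Tensors without Index-Cyclic Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Index-cyclic symmetric positive element chains are a tensor counterpart of the cycles of a matrix. A nonnegative matrix without cycles is nilpotent, and this paper asks how large a tensor without chains can be. Fix the order $m\ge3$, put $d=m-1$, and consider $n$-dimensional tensors with entries in $[0,1]$ and no chain. As $n\to\infty$, their largest $H$-spectral radius is shown to be asymptotic to $\left(\frac d\pi\sin\frac\pi d\right)^d n^d$, and their largest minimum row sum to have order $n^d/\ln n$. It is also proved that a nonnegative tensor with at least $\varepsilon n^d$ positive entries in every row has a chain of length at most $\exp(C/\varepsilon)$, provided that $n\ge\exp(C/\varepsilon)$, where $C$ depends only on $m$. Examples show that both exponentials are necessary.

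**Keywords:** nonnegative tensor; $H$-spectral radius; index-cyclic symmetric positive element chain; Caccetta–Häggkvist problem

## 1. Introduction

Much of the Perron–Frobenius theory of matrices has been carried over to tensors. In 2005, Qi [1] and Lim [2] introduced tensor eigenvalues. Let $\mathcal A$ be a real tensor of order $m$ and dimension $n$, and put $d=m-1$. A real number $\lambda$ is an $H$-eigenvalue of $\mathcal A$ if some real vector $x\ne0$ satisfies

$$(\mathcal Ax^{d})_i:=\sum_{j_1,\dots,j_d=1}^n a_{ij_1\dots j_d}\,x_{j_1}\cdots x_{j_d}=\lambda x_i^{d},\qquad 1\le i\le n.$$

The $H$-spectral radius $\rho(\mathcal A)$ of a nonnegative tensor is the largest modulus of an $H$-eigenvalue.

In 2026, Wang and Lyu [3] introduced index-cyclic symmetric positive element chains, called *chains* below. The product of the entries on a chain is invariant under diagonal similarity. Their proof of linear convergence uses this to keep those entries away from zero, with an estimate that depends on the length of the chain. They assume that suitable chains exist. We ask how large a tensor must be for a chain to be unavoidable, and how long the shortest chain can then be.

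For a nonnegative matrix, chains are directed cycles, and one exists whenever the spectral radius is positive. In 1978, Caccetta and Häggkvist [4] conjectured that $\varepsilon n$ positive entries in each row force a cycle of length at most $\lceil1/\varepsilon\rceil$. In 1983, Chvátal and Szemerédi [5] proved the bound $2/\varepsilon$, and in 2002, Shen [6] obtained $\lceil1/\varepsilon\rceil+73$. In 2023, Aharoni et al. [7] gave a bound that takes unequal rows into account.

For tensors, the closest earlier work concerns weighted cycles. In 2014, Tsukerman [8] expressed tropical eigenvalues through weighted cycles of a directed hypergraph. In 2020, Friedland and Gaubert [9] described the ordinary and tropical spectral radii through ergodic control problems. Weighted cycles exist whenever no row vanishes. A chain, however, uses each row at most once and gives all its entries the same weight. We know of no earlier density condition for the existence of a chain.

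Fix $m\ge3$, and define

$$\kappa_m=\left(\frac d\pi\sin\frac\pi d\right)^{d},\qquad\text{so that }\ \kappa_3=\frac4{\pi^2}.$$

Our extremal results are collected in Table 1. They include a tensor analogue of the Chvátal–Szemerédi theorem, from which the first two lines are derived. If every row has at least $\varepsilon n^d$ positive entries, with $\varepsilon$ small and $n\ge\exp(C/\varepsilon)$ for a suitable $C=C(m)$, then the worst-case length of a shortest chain is $\exp(\Theta(1/\varepsilon))$.

**Table 1.** Largest values for arrays with entries in $[0,1]$ and no chain ($m$ fixed, $n\to\infty$).

| Quantity | Matrices | Tensors of order $m\ge3$ |
|---|---|---|
| $H$-spectral radius | $0$ | $(\kappa_m+o(1))\,n^d$ |
| Minimum row sum | $0$ | $\Theta(n^d/\ln n)$ |
| Number of positive entries | $\binom n2$ | $n^m-\sum_{k=1}^nk^d$ |

Section 2 fixes the notation and recalls the results we use. Section 3 proves the existence theorem and the upper bounds. Section 4 gives matching examples, and Section 5 lists the questions that remain.

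## 2. Related Definitions and Preliminary Results

Throughout, $m\ge3$, $d=m-1$ and $\langle n\rangle=\{1,\dots,n\}$. The set of nonnegative tensors of order $m$ and dimension $n$ is $\mathbb R_+^{[m,n]}$. The positive constants $C,C_1,C_2$ depend only on $m$.

A *position* is a tuple $p=(i;j_1,\dots,j_d)$ with *head* $i$ and *tails* $j_1,\dots,j_d$. It is *simple* if its $m$ indices are distinct. The entry at $p$ is $a_p$. Row $i$ consists of the entries with head $i$, and $\underline r(\mathcal A)$ is the smallest row sum.

In this notation, the definition of Wang and Lyu reads as follows.

**Definition 1** ([3]). Positive entries $a_{p_1},\dots,a_{p_r}$, $r\ge1$, with heads $i_1,\dots,i_r$ form a *chain of length $r$* if

- (C1) the heads are distinct;
- (C2) $i_{t+1}$ is a tail of $p_t$ for every $t$, where $i_{r+1}=i_1$;
- (C3) each $i_t$ occurs exactly $d$ times among the $rd$ tails.

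A tensor with no chain is *chain-free*.

By (C3), every tail in a chain is also a head in it. A chain of length one is a positive diagonal entry.

For a set $E$ of positions, the digraph $\Gamma(E)$ has an arc $i\to j$ whenever $j$ is a tail of a member of $E$ with head $i$. A tensor is *weakly irreducible* if the positions of its positive entries give a strongly connected digraph on $\langle n\rangle$. We use the weighted cycles of [8,9] in the following form.

**Definition 2.** For a set $E$ of positions, let $B$ be the matrix whose column at $(i;j_1,\dots,j_d)\in E$ is $\mathbf e_{j_1}+\dots+\mathbf e_{j_d}-d\,\mathbf e_i$, where the $\mathbf e_j$ are unit vectors. A *circulation* on $E$ is a nonzero vector $w\ge0$ with $Bw=0$. Its *weight* is $\|w\|_1$.

In 2013, Friedland, Gaubert and Han proved the Perron–Frobenius theorem for weakly irreducible tensors. We state it together with the Collatz–Wielandt bound.

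**Theorem 1** ([10]; see also [9, Theorem 3]). *Let $\mathcal A\in\mathbb R_+^{[m,n]}$. Every positive vector $x$ satisfies $\rho(\mathcal A)\le\max_i(\mathcal Ax^d)_i/x_i^d$. If $\mathcal A$ is weakly irreducible and $n\ge2$, then $\rho(\mathcal A)$ is positive and has a positive eigenvector.*

In particular, $\rho(\mathcal A)\le n^d$ if all entries are at most $1$. We also need the bounded differences inequality, in the form given by McDiarmid in 1989.

**Theorem 2** ([11]). *Let $Y$ be a function of at most $s$ independent random variables. Suppose that changing any one of them changes $Y$ by at most $c$. Then $\Pr(Y\le\mathbb EY-\tau)\le\exp(-2\tau^2/(sc^2))$ for all $\tau>0$.*

## 3. Chains and Their Existence

We first find an integer circulation whose weight is polynomial in the dimension and exponential in the inverse density. We then apply this to a small random subtensor and separate the repeated indices.

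For a vertex set $U$ of a digraph, let $\partial U$ be the set of vertices outside $U$ that receive an arc from $U$. The first lemma uses ball growing, a method familiar from Leighton and Rao [12].

**Lemma 1.** *Let $\Gamma$ be a digraph on $s$ vertices, let $0<\lambda\le1$, and put $R=\lceil2/\lambda\rceil$. There is a nonempty vertex set $U$ with $|\partial U|\le\lambda s$ that induces a strongly connected digraph of diameter at most $8R$.*

**Proof.** Choose a nonempty set $X$ minimizing $f(X)=|\partial X|+\lambda|X|$, and put $\nu=|X|$. Comparison with the whole vertex set gives $f(X)\le\lambda s$. For nonempty $Y\subseteq X$ we have $\partial Y\subseteq\partial X\cup(X\cap\partial Y)$, so minimality gives

$$|X\cap\partial Y|\ge\lambda(\nu-|Y|).\tag{1}$$

This has the following consequence.

$(*)$ *If $Z\subseteq X$ and $|Z|\le\lambda\nu/4$, then every $u\in X\setminus Z$ reaches more than $\nu/2$ vertices within $R$ steps inside $X\setminus Z$.*

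Indeed, while at most $\nu/2$ vertices have been reached, (1) shows that the next step adds at least $\lambda\nu/4$ more. Moreover, $1+R\lambda\nu/4>\nu/2$.

From now on, distances are measured inside $X$. By $(*)$ with $Z=\emptyset$ and double counting, some $v\in X$ is reached within $R$ steps from more than $\nu/2$ vertices. Let $I_t$ be the set of vertices that reach $v$ within $t$ steps, and $O_t$ the set that $v$ reaches within $t$ steps.

Suppose that $t\ge R$ and $Y=X\setminus I_{t+1}$ is nonempty. Then $X\cap\partial Y\subseteq I_{t+1}\setminus I_t$, so (1) gives $|I_{t+1}\setminus I_t|>\lambda\nu/2$. This cannot hold for $R$ different values of $t$. Hence $I_{2R}=X$.

One of the $2R$ disjoint sets $O_{t+1}\setminus O_t$ with $3R\le t<5R$ has at most $\nu/(2R)\le\lambda\nu/4$ elements. Call it $Z$, and put $U=O_t$. Then $Z=X\cap\partial U$, and

$$|\partial U|\le|\partial X|+|Z|\le f(X)\le\lambda s.$$

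Let $u\in U$. Paths from $u$ inside $X\setminus Z$ stay in $U$. Since $|O_R|>\nu/2$, property $(*)$ gives a path in $U$ of length at most $R$ from $u$ to some $y\in O_R$. A shortest path from $y$ to $v$ has length at most $2R$, so it lies in $O_{3R}\subseteq U$. Finally, $v$ reaches every vertex of $U$ within $5R$ steps inside $U$. $\square$

Call two indices $u,v$ *exchangeable* in $E$ if two members of $E$ differ only in one tail place, where one has $u$ and the other has $v$. The corresponding columns of $B$ then differ by $\mathbf e_u-\mathbf e_v$. The connected components of this relation are the *exchange classes*.

**Lemma 2.** *Let $|V|=s$, $0<\delta\le1$ and $E_0\subseteq V^m$. Suppose that each index in $V$ is the head of at least $\delta s^d$ members of $E_0$. Then there are a nonempty set $U\subseteq V$ and a set $E\subseteq E_0\cap U^m$ such that*

1. *each index in $U$ is the head of a member of $E$;*
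2. *$\Gamma(E)$ is strongly connected on $U$, with diameter at most $72d/\delta$;*
3. *$U$ consists of at most $4d/\delta$ exchange classes of $E$.*

**Proof.** Put $\lambda=\delta/(4d)$. A *line* is a set of $s$ positions in $V^m$ obtained by fixing the head and all but one of the tails. Starting from $E_0$, repeatedly empty any line that contains at least one, but fewer than $2\lambda s$, of the remaining positions. Call the final set $E_1$. There are $ds^{d-1}$ lines with a given head, and each is emptied at most once. Hence every head retains at least $\delta s^d/2$ positions.

Apply Lemma 1 to $\Gamma(E_1)$ to obtain $U$, and put $E=E_1\cap U^m$. A member of $E_1$ with head in $U$ has all its tails in $U\cup\partial U$, and $|\partial U|\le\lambda s$. Therefore:

$(**)$ *If $p\in E_1$ has its head in $U$, then in any one tail place of $p$ we can put at least $\lambda s$ different indices of $U$ without leaving $E_1$.*

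By $(**)$, we can replace the tails of such a position that lie outside $U$, one at a time, while keeping its head and its tails in $U$. This proves statement 1. It also shows that $\Gamma(E)$ is the subdigraph of $\Gamma(E_1)$ induced by $U$. Statement 2 follows because $8\lceil8d/\delta\rceil\le72d/\delta$.

By statements 1 and 2, every $u\in U$ is a tail of some $p\in E$. Applying $(**)$ to $p$ shows that the exchange class of $u$ has at least $\lambda s$ elements. This proves statement 3. $\square$

**Lemma 3.** *Under the assumptions of Lemma 2, $E_0$ carries an integer circulation of weight at most $s^{2m+1}\exp(C_1/\delta)$.*

**Proof.** Take $U$ and $E$ from Lemma 2. Let $D$ be the diameter, $K$ the number of exchange classes, and $B$ the matrix of Definition 2 with rows indexed by $U$.

(I) We construct a real circulation that is large on all of $E$. Fix $p\in E$ with head $i$, and set $p(i)=p$. For every other $u\in U$, choose $p(u)\in E$ with head $u$ and with a tail that is closer to $i$ than $u$ is.

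Consider the Markov chain that moves from $u$ to the index in a uniformly random tail place of $p(u)$. Let $\theta$ be a stationary distribution. Stationarity says that the weights $\theta(u)$ on the positions $p(u)$ form a circulation of weight $1$. From any starting point, the Markov chain visits $i$ at one of the times $0,\dots,D$ with probability at least $d^{-D}$. Hence $(D+1)\theta(i)\ge d^{-D}$.

Sum these circulations over $p\in E$ and multiply by $(D+1)d^D$. We obtain a circulation $\mu$ with

$$\mu_p\ge1\quad(p\in E),\qquad\|\mu\|_1\le s^m(D+1)d^D.\tag{2}$$

(II) We round a multiple of $\mu$. Form $\bar B$ by adding up the rows of $B$ in each exchange class. It has $K$ rows, and its columns have $\ell_1$-norm at most $2d$. By Hadamard's inequality, its minors have modulus at most $(2d)^K$. By Cramer's rule, the real space $\ker\bar B$ has a basis of integer vectors $z_1,\dots,z_\ell$, $\ell\le s^m$, with

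$$\|z_k\|_1\le(K+1)(2d)^K.$$

Choose a representative of each class, and write $u^*$ for the representative of $u$. A path of exchanges from $u$ to $u^*$ gives $y_u\in\mathbb Z^E$ with $By_u=\mathbf e_u-\mathbf e_{u^*}$ and $\|y_u\|_1\le2s$. Define the linear map

$$\Phi z=z-\sum_{u\in U}(Bz)_u\,y_u.$$

It preserves integrality, fixes every vector of $\ker B$, and satisfies $\|\Phi z\|_1\le(1+4ds)\|z\|_1$. For $z\in\ker\bar B$ we have $B\Phi z=\sum_u(Bz)_u\mathbf e_{u^*}=0$.

Put $Q=s^m(1+4ds)(K+1)(2d)^K$. Since $\mu\in\ker B\subseteq\ker\bar B$, there are real numbers $c_k$ with

$$(Q+1)\mu=\sum_kc_kz_k=\sum_kc_k\Phi z_k.$$

The integer vector $w=\sum_k\lfloor c_k\rfloor\Phi z_k$ satisfies $Bw=0$ and $\|w-(Q+1)\mu\|_1\le Q$. By (2), all its coordinates are at least $1$, and $\|w\|_1\le(2Q+1)\|\mu\|_1$. The bounds $D\le72d/\delta$ and $K\le4d/\delta$ complete the proof. $\square$

A *chain pattern* of length $r$ is a family of positions $q_t$, $t\in\mathbb Z_r$, on the index set $\mathbb Z_r$, such that $q_t$ has head $t$ and (C2) and (C3) hold. Maps between index sets act on positions coordinatewise.

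**Lemma 4.** *If $E\subseteq V^m$ carries an integer circulation $w$, then there are a chain pattern $(q_t)$ of length $r\le d\|w\|_1$ and a map $\varphi:\mathbb Z_r\to V$ with $\varphi(q_t)\in E$ for all $t$.*

**Proof.** For every $p=(i;j_1,\dots,j_d)\in E$ and every $k\le d$, draw $w_p$ arcs from $i$ to $j_k$, each labelled $(p,k)$. Since $Bw=0$, every vertex has equal indegree and outdegree. Take an Euler tour of a component that contains an arc. Its length $r$ is at most $d\|w\|_1$. Let $\varphi(t)$ be the initial vertex of its $t$-th arc, and let $(p_t,k_t)$ be the label of that arc.

Let $u$ be a vertex of this component. Its indegree is $|\varphi^{-1}(u)|$. Each $p$ with head in the component occurs $dw_p$ times among the $p_t$. Hence $u$ occupies exactly $d|\varphi^{-1}(u)|$ tail places of the positions $p_t$.

To form $q_t$, replace the head of $p_t$ by $t$ and its $k_t$-th tail by $t+1$. This uses each element of $\varphi^{-1}(u)$ in exactly one tail place formerly occupied by $u$. Fill the remaining places occupied by $u$ with the elements of $\varphi^{-1}(u)$, using each $d-1$ times. The result is a chain pattern with $\varphi(q_t)=p_t$. $\square$

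It remains to make $\varphi$ injective. The classical tool, Erdős's theorem on complete partite hypergraphs [13], needs a dimension at least exponential in the multiplicities. We instead move the indices one colour class at a time, at polynomial cost. This step is close in spirit to dependent random choice [14].

**Theorem 3.** *For every $m\ge3$ there is a constant $C$ with the following property. Let $0<\varepsilon\le1$ and $n\ge\exp(C/\varepsilon)$. If every row of $\mathcal A\in\mathbb R_+^{[m,n]}$ has at least $\varepsilon n^d$ positive entries, then $\mathcal A$ has a chain of length at most $\exp(C/\varepsilon)$, all of whose positions are simple.*

**Proof.** Put

$$s_0=\lceil(10d/\varepsilon)^4\rceil,\qquad W=\lceil d\,s_0^{2m+1}\exp(8C_1/\varepsilon)\rceil,\qquad\chi=md+1,$$

$$s_k=s_{k-1}+4\chi Wm^ms_{k-1}^{md+1}\qquad(1\le k\le\chi).$$

The number $\chi$ depends only on $m$, so we can choose $C$ such that $W\le4s_\chi^2\le\exp(C/\varepsilon)$ for all $0<\varepsilon\le1$.

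Let $E$ be the set of simple positions with positive entries. A row has at most $\binom m2n^{d-1}$ non-simple positions, and $n\ge s_0\ge m^2/\varepsilon$. Hence each index is the head of at least $\varepsilon n^d/2$ members of $E$.

(I) Choose $\xi_1,\dots,\xi_{s_\chi}$ independently and uniformly from $\langle n\rangle$. A *test* on $\langle s\rangle$ is a list of $m$ words, each consisting of one blank and $d$ subscripts from $\langle s\rangle$ in some order. There are $(ms^d)^m$ such tests. An index $v$ *passes* a test if every word becomes a member of $E$ when the blank is replaced by $v$ and each subscript $b$ by $\xi_b$.

We claim that, with positive probability, the following hold together.

- (a) The $\xi_b$ are distinct.
- (b) For each $b\le s_0$, at least $\varepsilon s_0^d/8$ tuples $(b_1,\dots,b_d)\in\langle s_0\rangle^d$ satisfy $(\xi_b;\xi_{b_1},\dots,\xi_{b_d})\in E$.
- (c) For all $1\le k\le\chi$ and $b\le s_{k-1}$, if $\xi_b$ passes a test on $\langle s_{k-1}\rangle$ in which $b$ does not occur, then so do at least $W$ of the $\xi_c$ with $s_{k-1}<c\le s_k$.

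Property (a) fails with probability at most $s_\chi^2/(2n)\le1/8$.

For (b), condition on $\xi_b$. The expected number of tuples is at least $(\varepsilon/2)(s_0-d)^d\ge\varepsilon s_0^d/4$. Changing another variable changes this number by at most $ds_0^{d-1}$. By Theorem 2 and the inequality $\exp(-y)\le2/y^2$ for $y>0$, property (b) fails with probability at most

$$s_0\exp\left(-\frac{\varepsilon^2s_0}{32d^2}\right)\le\frac{2048\,d^4}{\varepsilon^4s_0}<\frac14.$$

For (c), fix $k$, $b$ and the test, and condition on the variables occurring in the test. Put $N=s_k-s_{k-1}$. The variable $\xi_b$ and the $N$ new variables remain independent and identically distributed. Failure means that at most $W$ of these $N+1$ variables pass, and that $\xi_b$ is among those that do. By symmetry, this has probability at most $W/(N+1)$. Thus (c) fails with probability at most

$$\sum_{k=1}^{\chi}s_{k-1}(ms_{k-1}^d)^m\,\frac W{s_k-s_{k-1}}=\frac14.$$

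This proves the claim. Fix an outcome satisfying (a)–(c), and put $S_k=\{\xi_1,\dots,\xi_{s_k}\}$.

(II) By (a) and (b), Lemma 3 applies to $E\cap S_0^m$ with $\delta=\varepsilon/8$. Lemma 4 then gives a chain pattern $(q_t)$ of length $r\le W$ and a map $\varphi_0:\mathbb Z_r\to S_0$ with all $\varphi_0(q_t)\in E$.

Each $q_t$ is simple, because its image is. Hence each element of $\mathbb Z_r$ lies in exactly $m$ of the $q_t$, and it shares a position with at most $md$ other elements. Colour $\mathbb Z_r$ greedily with the colours $1,\dots,\chi$ so that no $q_t$ contains two elements of the same colour.

Suppose that $\varphi_{k-1}:\mathbb Z_r\to S_{k-1}$ sends every $q_t$ into $E$. Let $u$ have colour $k$. In the $m$ positions containing $u$, replace $u$ by a blank and every other element by the subscript of its image under $\varphi_{k-1}$. This gives a test that $\varphi_{k-1}(u)$ passes. The subscript of $\varphi_{k-1}(u)$ does not occur in it, since the members of $E$ are simple. By (c), at least $W\ge r$ indices in $S_k\setminus S_{k-1}$ pass this test.

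We can therefore give the elements of colour $k$ distinct new images in $S_k\setminus S_{k-1}$, each passing its own test. Leave all other images unchanged, and call the new map $\varphi_k$. At most one element of each $q_t$ has moved, so $\varphi_k(q_t)\in E$.

The final map $\varphi_\chi$ sends colour class $k$ injectively into $S_k\setminus S_{k-1}$ for every $k$, so it is injective. The entries at the positions $\varphi_\chi(q_t)$ form a chain of length $r\le\exp(C/\varepsilon)$. $\square$

To pass to the $H$-spectral radius, define $g(t)=(1-(1-t)^d)^{1/d}$ on $[0,1]$. This function is increasing and satisfies $t\le g(t)^d\le1$. The substitution $u=(1-t)^d$ and Euler's reflection formula give

$$J:=\int_0^1\frac{\mathrm dt}{g(t)}=\frac1d\int_0^1u^{1/d-1}(1-u)^{-1/d}\,\mathrm du=\frac{\pi}{d\sin(\pi/d)}.\tag{3}$$

Thus $\kappa_m=J^{-d}$.

**Theorem 4.** *Let $m\ge3$ and $n\ge2$, and let $\mathcal A\in\mathbb R_+^{[m,n]}$ be chain-free with entries in $[0,1]$. Then*

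$$\underline r(\mathcal A)\le\frac{Cn^d}{\ln n},\qquad\rho(\mathcal A)\le\left(\kappa_m+\frac{C_2}{(\ln n)^{1-1/d}}\right)n^d.$$

**Proof.** Every chain-free tensor of dimension $k\ge2$ has a row with at most $Ck^d/\ln k$ positive entries. This is trivial if $C/\ln k>1$. Otherwise it follows from Theorem 3 with density $C/\ln k$. Taking $k=n$ proves the first bound.

Put $\varepsilon=C/\ln n$. Principal subtensors of $\mathcal A$ are chain-free, the diagonal entries vanish, and $k^d/\ln k$ increases for $k\ge2$. Repeatedly remove the index of a sparsest row of the remaining subtensor, and number the indices in order of removal. Then row $i$ has at most $\varepsilon n^d$ positive entries whose tails are all at least $i$.

Put $\eta=2J^d\varepsilon$. Since $\rho(\mathcal A)\le n^d$, we may enlarge $C_2$ and assume that $n$ is large enough for $\eta\le1/16$. Define

$$g_\eta=(g^d+\eta)^{1/d},\qquad J_\eta=\int_0^1\frac{\mathrm dt}{g_\eta(t)}\le J,\qquad h=\frac{J_\eta}n.$$

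Choose $0=t_0<t_1<\dots<t_n=1$ so that $1/g_\eta$ has integral $h$ over each $[t_{i-1},t_i]$. Put $x_i=t_i-t_{i-1}$. Then

$$h\,g_\eta(t_{i-1})\le x_i\le2^{1/d}h.$$

In $(\mathcal Ax^d)_i$, the entries with some tail smaller than $i$ contribute at most $1-(1-t_{i-1})^d$. The other entries contribute at most $2\varepsilon n^dh^d\le\eta$. Hence

$$(\mathcal Ax^d)_i\le g_\eta(t_{i-1})^d\le h^{-d}x_i^d,$$

and Theorem 1 gives $\rho(\mathcal A)\le(n/J_\eta)^d$.

The function $y^{-1/d}-(y+\eta)^{-1/d}$ decreases in $y$, and $g(t)^d\ge t$. Therefore

$$J-J_\eta\le\int_0^1\left(t^{-1/d}-(t+\eta)^{-1/d}\right)\mathrm dt\le\int_0^\eta t^{-1/d}\,\mathrm dt\le2\eta^{1-1/d}\le\frac12.$$

Since $J\ge1$, we obtain $J_\eta^{-d}\le\kappa_m+O(\eta^{1-1/d})$, with an implied constant depending only on $m$. $\square$

**Remark 1.** As in [3], let $\mathcal A_N$ retain exactly those entries of $\mathcal A$ that lie on chains. Then $\mathcal A-\mathcal A_N$ is chain-free. For matrices this remainder is nilpotent. For a tensor with entries in $[0,1]$, Theorem 4 gives $\rho(\mathcal A-\mathcal A_N)\le(\kappa_m+o(1))n^d$, and Example 2 below shows that $\kappa_m$ cannot be lowered.

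The corresponding question for the total number of positive entries has an elementary exact answer.

**Theorem 5.** *The largest number of positive entries of a chain-free tensor in $\mathbb R_+^{[m,n]}$ is $n^m-\sum_{k=1}^nk^d$.*

**Proof.** For each nonempty $S\subseteq\langle n\rangle$, fix a cyclic permutation $\sigma$ of $S$. The positions whose set of indices is exactly $S$ split into $\sigma$-orbits of size $|S|$. Each orbit $p,\sigma(p),\sigma^2(p),\dots$ satisfies (C1) and (C3). It also satisfies (C2), because $\sigma(i)$ is a tail of every such position with head $i$. A chain-free tensor therefore has a zero in every orbit.

Each orbit has exactly one position with head $\min S$. Hence the total number of orbits is the number of positions with no tail smaller than the head, which is $\sum_{k=1}^nk^d$.

Conversely, put $0$ at these positions and $1$ at all others. In a chain of this tensor, the entry with the smallest head would have a still smaller tail, contrary to (C3). $\square$

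## 4. Extremal Examples

Two families of weakly irreducible $(0,1)$-tensors match the bounds of Theorems 3 and 4.

**Example 1.** Let $L$ be an integer with $1\le L\le n/2$. Partition $\langle n\rangle$ into sets $V_1,\dots,V_L$ of size $\lfloor n/(2L)\rfloor$ and a remaining set $V_0$. Put $V_{L+1}=V_0$. Let $a_{ij_1\dots j_d}=1$ if, for some $0\le l\le L$,

$$i\in V_l,\qquad j_1\in V_{l+1},\qquad j_2,\dots,j_d\in V_0,$$

and let all other entries be zero. This tensor is weakly irreducible. Since $|V_0|\ge n/2$ and every part has at least $n/(4L)$ elements, each row has at least $n^d/(2^mL)$ positive entries.

Suppose that a chain has $c_l$ heads in $V_l$. Counting its tails in $V_l$ gives $dc_l=c_{l-1}$ for $1\le l\le L$. Hence $c_L\ge1$, and the chain has length at least $c_0\ge d^L$. Two choices of $L$ are of interest.

(i) Let $n\ge8$ and $L=\lfloor\log_dn\rfloor+1$. Then $L\le\min\{n/2,\,2\ln n\}$ and $d^L>n$. The tensor is chain-free, and

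$$\underline r(\mathcal A)\ge\frac{n^d}{2^{m+1}\ln n}.\tag{4}$$

(ii) Let $0<\varepsilon\le2^{-m}$, $n\ge1/\varepsilon$ and $L=\lfloor2^{-m}/\varepsilon\rfloor$. Every row has at least $\varepsilon n^d$ positive entries. There is no chain shorter than $d^L$, and there is no chain at all if $n<d^L$. Thus both exponentials in Theorem 3 are necessary, up to the value of $C$.

**Example 2.** Let $n\ge4$. Let $a_{ij_1\dots j_d}=1$ in the following cases, and let all other entries be zero:

- $i=1$, and all tails are at least $2$;
- $i=2$, $j_1=1$, and all other tails are at least $2$;
- $i\ge3$, all tails are at least $2$, and some tail is smaller than $i$.

Outside row $1$, each positive entry has a tail smaller than its head. The smallest head of a chain would therefore be $1$. However, $1$ occurs as a tail only in row $2$, and only once in each entry there. A chain could contain it as a tail at most once, whereas (C3) requires $d\ge2$ occurrences. Hence $\mathcal A$ is chain-free.

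The digraph of $\mathcal A$ contains the arcs $1\to j$ for $j\ge2$, the arcs $i\to2$ for $i\ge3$, and the arc $2\to1$. So $\mathcal A$ is weakly irreducible. Take a positive eigenvector $x$ for $\rho(\mathcal A)$ with $x_2+\dots+x_n=1$. Put $h=\rho(\mathcal A)^{-1/d}\ge1/n$ and $t_i=x_2+\dots+x_i$. The eigenvalue equations become

$$x_1=h,\qquad x_2=h^{1+1/d},\qquad x_i=h\,g(t_{i-1})\quad(3\le i\le n).$$

Using (3), the monotonicity of $g$, the inequality $y\ge1+\ln y$, and $g(t_n)=1$, we get

$$J\ge\sum_{i=3}^n\frac{x_i}{g(t_i)}=h\sum_{i=3}^n\frac{g(t_{i-1})}{g(t_i)}\ge h\bigl(n-2+\ln g(t_2)\bigr).$$

Moreover, $g(t_2)\ge t_2^{1/d}=h^{(d+1)/d^2}\ge1/n$. Therefore

$$\rho(\mathcal A)\ge\kappa_m(n-2-\ln n)^d.\tag{5}$$

Combining (4) and (5) with Theorem 4 gives the following result.

**Theorem 6.** *Fix $m\ge3$, and let $\mathcal F_{m,n}$ be the set of chain-free tensors in $\mathbb R_+^{[m,n]}$ with entries in $[0,1]$. As $n\to\infty$,*

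$$\max_{\mathcal A\in\mathcal F_{m,n}}\rho(\mathcal A)\sim\left(\frac{m-1}{\pi}\sin\frac{\pi}{m-1}\right)^{m-1}n^{m-1},\qquad\max_{\mathcal A\in\mathcal F_{m,n}}\underline r(\mathcal A)=\Theta\!\left(\frac{n^{m-1}}{\ln n}\right).$$

*Both statements remain true when the maxima are restricted to weakly irreducible $(0,1)$-tensors.*

## 5. Conclusions

For fixed order at least three and entries in $[0,1]$, we have determined the $H$-spectral radius that forces a chain asymptotically, and the minimum row sum that forces one up to a constant factor. In large dimension, the worst-case length of a shortest chain grows exponentially in the inverse row density, whereas for matrices it grows linearly.

Two questions remain open here. The first is whether the largest minimum row sum, divided by $n^{m-1}/\ln n$, tends to a limit. The second is the size of the second-order term of the largest $H$-spectral radius, for which Theorem 4 and (5) leave a gap.
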